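\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\wt}{\widetilde}
\newcommand{\xic}{\xi_{\mathrm{c}}}
\newcommand{\xici}{\xi_{\mathrm{c},i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Cone-constrained Monotone Mean-Variance Portfolio Selection\\ with Decentralized Trading Desks}
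\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study monotone mean-variance (MMV) and mean-variance (MV) portfolio selection for a firm whose desks trade independent groups of assets in a constant-coefficient diffusion market. Each desk faces a closed convex cone constraint and observes only its own group. We solve both problems and show that their solutions differ once two desks have a profitable trade. Let $A$ be the total squared constrained price of risk over the horizon. As $A\to\infty$, a transition occurs when one desk holds half of $A$. If the largest share stays a fixed distance above one half, the two optimal values are asymptotically equal. If it stays a fixed distance below, the MMV value is exponentially larger, of order $\sqrt A\,\ee^{A/2}$, and we find its exact constant, uniformly in the number of desks. In that regime the desks' information improves on deterministic trading by a factor of at most $\sqrt{\ee/2}+o(1)\approx1.17$. For correlated desks without constraints, we obtain the exact long-horizon growth rate.
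\end{abstract}

\section{Introduction}
\label{sec:intro}

The mean-variance (MV) criterion of \cite{markowitz} assigns to a square-integrable payoff $X$ the score
\begin{align}
\label{eq:MV}
\wt J_\theta(X)=\Eb[X]-\frac\theta2\operatorname{Var}(X),\qquad\theta>0.
\end{align}
This score can fall when the payoff rises. \cite{mmrt} repair the defect by passing to the smallest monotone majorant of $\wt J_\theta$, the monotone mean-variance (MMV) criterion
\begin{align}
\label{eq:MMV}
J_\theta(X)=\inf\Big\{\Eb[ZX]+\frac{\Eb[Z^2]-1}{2\theta}:\ Z\in L^2,\ Z\ge0,\ \Eb[Z]=1\Big\}.
\end{align}
Without the requirement $Z\ge0$, the infimum equals $\wt J_\theta(X)$.

When prices are continuous, the repair often has no effect on the optimal strategy. \cite{tz} observe this in a stochastic factor model, and \cite{sl} and \cite{cerny} prove it for general continuous prices. \cite{sz} establish the equivalence under a conic convex constraint in a diffusion model with constant coefficients. Their result is extended to random coefficients by \cite{hsx} and to general constrained markets with continuous prices by \cite{ds}. Jumps can separate the two criteria; see \cite{llp} and, for a complete treatment under independent returns, \cite{crs}. In all these works, one investor sees the whole market.

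The formula of \cite{sz} suggests a question about this last assumption. Their optimal strategy is
\begin{align}
\label{eq:SZ}
\pi^*(t)=\big(\chi(t)-X^*(t)\big)\,\Sigma^{-1}\sigma\,\xic ,
\end{align}
where $\chi$ is a deterministic threshold, $X^*$ is total wealth, $\sigma$ is the volatility matrix, $\Sigma=\sigma\sigma^\top$, and $\xic$ is the projection of the market price of risk onto the constraint cone. Suppose that the assets fall into independent groups, each traded by one desk under its own cone constraint. Then $\xic$ splits by group, so every desk can compute its direction of trade alone. The desks need to share just one number, the firm's current wealth. \emph{What is that number worth, and does the equivalence survive without it?}

This paper answers both questions. Let there be $N$ desks. Write $a_i>0$ for the squared constrained price of risk of desk $i$ multiplied by the horizon $T$, and put $A=\sum_ia_i$ and $p_i=a_i/A$. Each optimal value exceeds riskless wealth by an amount of the form $(D-1)/(2\theta)$, and we call $D$ its \emph{index}. With shared information the index is $\ee^A$ under both criteria. Without it, the MV index is $1+\sum_i(\ee^{a_i}-1)$. For the MMV problem and its index $D$ we prove the following.
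\begin{enumerate}
\item There is a unique optimal strategy, in which every desk holds a nonnegative multiple of its part of the fund in \eqref{eq:SZ}. It differs from the optimal MV strategy whenever $N\ge2$ (Theorem \ref{thm:MMV} and Corollary \ref{cor:differ}).
\item With $M=\max\{A/2,a_1,\dots,a_N\}$, we always have $\ee^M\le D\le\ee(1+M/4)\ee^M$. Neither bound can be improved by more than a constant factor (Theorem \ref{thm:bounds}).
\item Fix $\delta>0$ and let $A\to\infty$. Uniformly in $N$ and $p$,
\[
D\sim
\begin{cases}
\kappa(p)\,2\ee^{-2}\sqrt{2\pi A}\;\ee^{A/2},&\text{if }\max_ip_i\le\frac12-\delta,\\[2pt]
\ee^{\max_ia_i},&\text{if }\max_ip_i\ge\frac12+\delta,
\end{cases}
\]
with an explicit constant $\kappa(p)\in(1,\sqrt{\ee/2})$ (Theorems \ref{thm:sub} and \ref{thm:super}).
\end{enumerate}
Deterministic strategies attain the first expression with $\kappa=1$. In that regime, everything the desks observe separately thus adds asymptotically less than $17\%$ to the index, whereas sharing total wealth doubles its exponent. Theorem \ref{thm:corr} treats correlated desks. It bounds the long-horizon growth rate under cone constraints and determines it when there are none.

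We close with the earlier work on which our approach draws. Decisions with a common objective and separate information go back to \cite{radner}, and decentralized investment is studied under other preferences by \cite{sharpe} and \cite{bbk}. We know of no treatment under MMV preferences. We use the link between MMV and truncated quadratic utility from \cite{cmmr} and \cite{cerny}. Our dual problem is a multi-marginal form of quadratically regularized optimal transport with zero cost. The shape of its solution, the positive part of a sum of potentials, is familiar from \cite{lmm} and \cite{nutz}. The asymptotics involve Gaussian vectors with given marginals and constant sum, called joint mixes \citep{ww}. Among these we select the one of maximal entropy, in the manner of \cite{dempster}. The condition $\max_ip_i\le1/2$ also occurs in the study of negatively correlated joint mixes by \cite{klw}, and the factor $\sqrt A$ has the same origin as in \cite{br}.

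Section \ref{sec:model} sets up the two problems. Section \ref{sec:main} solves and compares them, and Section \ref{sec:con} concludes.

\section{Model}
\label{sec:model}

Let $W_1,\dots,W_N$ be independent standard Brownian motions on $[0,T]$ under $\Pb$, of dimensions $d_1,\dots,d_N$. The interest rate $r$ is constant. Desk $i$ trades $n_i$ assets whose prices are geometric Brownian motions driven by $W_i$, with constant excess return vector $B_i$ and constant volatility matrix $\sigma_i$. We assume that $\Sigma_i=\sigma_i\sigma_i^\top$ is positive definite and set $\xi_i=\sigma_i^\top\Sigma_i^{-1}B_i$.

The vector $\pi_i(t)$ of amounts invested by desk $i$ must lie in a closed convex cone $\Pi_i\subset\Rb^{n_i}$. A strategy $\pi=(\pi_1,\dots,\pi_N)$ is \emph{admissible}, written $\pi\in\Ac$, if each $\pi_i$ takes values in $\Pi_i$, satisfies $\Eb\int_0^T|\pi_i|^2\dd t<\infty$, and is progressively measurable for the augmented filtration of $W_i$ alone. The firm's terminal wealth is
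\[
X(T)=X_0\ee^{rT}+\sum_{i=1}^Ng_i,\qquad
g_i=\int_0^T\ee^{r(T-t)}\pi_i(t)^\top\sigma_i\big(\dd W_i(t)+\xi_i\,\dd t\big).
\]
We call $g_i$ the gain of desk $i$.

\begin{problem}[Decentralized MMV Problems]
\label{prob:MMV}
Find $V=\sup_{\pi\in\Ac}J_\theta(X(T))$ and a strategy attaining it.
\end{problem}

\begin{problem}[Decentralized MV Problems]
\label{prob:MV}
Find $\wt V=\sup_{\pi\in\Ac}\wt J_\theta(X(T))$ and a strategy attaining it.
\end{problem}

Both problems are solved at time $0$, with precommitment. Let $\xici$ be the projection of $\xi_i$ onto the closed convex cone $\sigma_i^\top\Pi_i$. The projection theorem gives
\begin{align}
\label{eq:orth}
\xi_i^\top\xici=|\xici|^2\qquad\text{and}\qquad(\xi_i-\xici)^\top\sigma_i^\top\pi\le0\quad\text{for all }\pi\in\Pi_i .
\end{align}
The first identity is the orthogonality property emphasized by \cite{sz}. We assume that $\xici\ne0$ for all $i$, which says that every desk has a permitted position with positive excess return. Define
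\[
a_i=|\xici|^2T,\qquad m_i=\sqrt{a_i},\qquad x_i=-\frac{\xici^\top W_i(T)}{m_i},\qquad\Lambda_i=\ee^{m_ix_i-a_i/2}.
\]
As above, $A=\sum_ia_i=|m|^2$ and $p_i=a_i/A$. Let $\Lambda=\prod_i\Lambda_i$ and $\dd\Qb=\Lambda\,\dd\Pb$. The vector $x$ is standard normal under $\Pb$, the vector $y=x-m$ is standard normal under $\Qb$, and
\begin{align}
\label{eq:s}
\frac{\dd\Pb}{\dd\Qb}=\ee^{-A/2-s},\qquad\text{where }s=m^\top y.
\end{align}
We write $\Eb$ for expectation under $\Pb$ and $\|\cdot\|$ for the norm of $L^2(\Pb)$. The letter $C$ denotes a constant that may change from line to line.

We need two standard facts \citep{mmrt,cerny}. The infimum in \eqref{eq:MMV} has a unique minimizer, which has the form $\theta(c-X)_+$ with $c\in\Rb$. Moreover, $J_\theta(X)=\max_c\{c-\frac\theta2\Eb[(c-X)_+^2]\}-\frac1{2\theta}$. By scaling, every cone $\mathcal G\subset L^2$ therefore satisfies
\begin{align}
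\label{eq:index}
\sup_{g\in\mathcal G}J_\theta(g)=\frac{D_{\mathcal G}-1}{2\theta},\qquad\text{where }\frac1{D_{\mathcal G}}=\inf_{g\in\mathcal G}\Eb[(1-g)_+^2].
\end{align}

\section{Main Results}
\label{sec:main}

Sections \ref{sub:MMV} and \ref{sub:MV} solve Problems \ref{prob:MMV} and \ref{prob:MV}. Section \ref{sub:com} compares the solutions.

\subsection{Solution to Decentralized MMV Problems}
\label{sub:MMV}

We first record what a single desk can achieve. Put $Y_i(t)=\xici^\top(W_i(t)+\xi_it)$.

\begin{lemma}
\label{lem:desk}
Every admissible gain satisfies $\Eb[\Lambda_ig_i]\le0$. Conversely, let $f$ be nondecreasing with $|f(x_i)|\le C(\Lambda_i+1/\Lambda_i)$, and let $u(t,z)=-\Eb^\Qb[f(x_i)\mid Y_i(t)=z]$. Then $\Eb^\Qb[f(x_i)]-f(x_i)$ is the gain of the admissible strategy
\begin{align}
\label{eq:hedge}
\pi_i(t)=\ee^{-r(T-t)}\,\partial_zu(t,Y_i(t))\,\Sigma_i^{-1}\sigma_i\xici .
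\end{align}
\end{lemma}

\begin{proof}
Under $\Qb$, the process $W_i(t)+\xici t$ is a Brownian motion. By \eqref{eq:orth}, $g_i$ is a stochastic integral against it plus a nonpositive term. The integral has $\Qb$-mean zero, because $\Eb^\Qb[(\int_0^T|\pi_i|^2\dd t)^{1/2}]<\infty$ by the Cauchy--Schwarz inequality. This proves the first claim.

By the orthogonality in \eqref{eq:orth}, $Y_i$ is a multiple of a $\Qb$-Brownian motion and $x_i=m_i-Y_i(T)/m_i$. Hence $u$ is smooth for $t<T$ and $\partial_zu\ge0$. Since $\Sigma_i^{-1}\sigma_i\xici\in\Pi_i$, the strategy \eqref{eq:hedge} takes values in $\Pi_i$. Its gain is $\int_0^T\partial_zu\,\dd Y_i$, which equals $\Eb^\Qb[f(x_i)]-f(x_i)$ by It\^o's formula. This gain has all moments under $\Qb$. The Burkholder--Davis--Gundy and H\"older inequalities then give $\Eb\int_0^T|\pi_i|^2\dd t<\infty$.
\end{proof}

Call $Z=Z(x)\in L^2$ a \emph{coupling density} if $Z\ge0$ and $\Eb[Z\mid x_i]=\Lambda_i$ for all $i$. Equivalently, every $y_i$ is standard normal under the probability $Z\,\dd\Pb$. Call $F$ \emph{additive} if $F=\sum_if_i(x_i)$ with each term in $L^2(\Pb)$. Define
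\begin{align}
\label{eq:D}
D=D(a_1,\dots,a_N)=\inf\big\{\Eb[Z^2]:\ Z\text{ is a coupling density}\big\}.
\end{align}

\begin{theorem}
\label{thm:MMV}
There are nondecreasing functions $f_i^*$, with $|f_i^*(x_i)|\le C(\Lambda_i+1/\Lambda_i)$, such that $Z^*=(\sum_if_i^*(x_i))_+$ is a coupling density attaining \eqref{eq:D}. The value of Problem \ref{prob:MMV} is
\[
V=X_0\ee^{rT}+\frac{D-1}{2\theta},
\]
and its unique optimal strategy is \eqref{eq:hedge} with $f=f_i^*/\theta$. Moreover,
\begin{align}
\label{eq:primal}
\frac1D=\min\big\{\Eb[F_+^2]:\ F\text{ is additive and }\Eb^\Qb[F]=1\big\}.
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: construction.} For $\eps>0$, consider the functional
\[
2\Eb^\Qb[F]-\|F_+\|^2-\eps\sum_i\|f_i\|^2,\qquad F=\sum_if_i(x_i).
\]
It is continuous and strongly concave in $(f_1,\dots,f_N)$, so it has a maximizer. The first-order condition is
\begin{align}
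\label{eq:foc}
\Eb[F_+\mid x_i]+\eps f_i=\Lambda_i .
\end{align}
The map $t\mapsto\Eb[(t+\sum_{j\ne i}f_j)_+]+\eps t$ is an increasing bijection of $\Rb$, so $f_i$ has an increasing version. Comparison with $f=0$ gives
\[
\|F_+\|^2+\eps\sum_i\|f_i\|^2\le2\Eb^\Qb[F]\le2\Eb^\Qb[F_+]\le2\|\Lambda\|\,\|F_+\|.
\]
Thus, as $\eps\to0$, both $\|F_+\|$ and $\Eb^\Qb|F|$ stay bounded, and $\eps f_i\to0$ in $L^2$.

The functions $\Eb^\Qb[F\mid x_i]-(1-1/N)\Eb^\Qb[F]$ differ from the $f_i$ by constants and sum to $F$. They are monotone and bounded in $L^1(\Qb)$, hence locally uniformly bounded. By Helly's theorem they converge pointwise, along a sequence $\eps\to0$, to nondecreasing functions $f_i^*$. Put $F^*=\sum_if_i^*(x_i)$ and $Z^*=F^*_+$. The $L^2$ bound gives $Z^*\in L^2$ and $F_+\to Z^*$ in $L^1$. By \eqref{eq:foc}, $Z^*$ is a coupling density.

Restricting the identity $\Eb[Z^*\mid x_i]=\Lambda_i$ to the event $\{x_j\ge0\text{ for all }j\ne i\}$ shows that $f_i^*\le C(1+\Lambda_i)$. Hence $S_i=(\sum_{j\ne i}f_j^*)_+$ is square-integrable. Since $(S_i-t)_+\le S_i^2/t$ for $t>0$, the same identity gives $f_i^*\ge-\Eb[S_i^2]/\Lambda_i$. It also gives $\Lambda_i\le(f_i^*)_++\Eb[S_i]$, so $f_i^*$ is unbounded above.

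\emph{Step 2: verification.} Every coupling density $Z$ and additive $F$ satisfy
\[
\Eb^\Qb[F]=\Eb[ZF]\le\|Z\|\,\|F_+\|,
\]
with equality for $(Z^*,F^*)$. This proves $D=\|Z^*\|^2=\Eb^\Qb[F^*]$ and \eqref{eq:primal}.

For any admissible strategy, independence and Lemma \ref{lem:desk} give $\Eb[Z^*g_i]=\Eb[\Lambda_ig_i]\le0$. Using $Z^*$ in \eqref{eq:MMV}, we get $J_\theta(\sum_ig_i)\le(D-1)/(2\theta)$. The proposed strategy has gains $g_i^*$ with sum $(D-F^*)/\theta$. For every $Z$ allowed in \eqref{eq:MMV},
\[
\frac{\Eb[Z(D-F^*)]}\theta+\frac{\|Z\|^2-1}{2\theta}\ \ge\ \frac{D-1+\|Z-Z^*\|^2}{2\theta},
\]
because $ZF^*\le ZZ^*$. So this strategy is optimal.

\emph{Step 3: uniqueness.} If the gains $g_i$ are optimal, Step 2 shows that $Z^*$ attains the infimum defining $J_\theta(\sum_ig_i)$. Then $Z^*=\theta(c-\sum_ig_i)_+$, so $\sum_i(g_i-g_i^*)$ is constant on $\{Z^*>0\}$. If $N=1$, this event has probability one. If $N\ge2$, then for each $i$ and $b\in\Rb$ it contains $\{x_i>b\}\cap\bigcap_{j\ne i}\{x_j>b'\}$ for some $b'$. By independence, $g_i-g_i^*$ is constant on each event $\{x_i>b\}$, and hence constant. Both gain processes are martingales under the measure that makes $W_i(t)+\xi_it$ a Brownian motion. The constant is therefore zero, and the integrands agree.
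\end{proof}

\subsection{Solution to Decentralized MV Problems}
\label{sub:MV}

Under MV preferences, each desk simply solves the problem of \cite{sz} for its own book.

\begin{theorem}
\label{thm:MV}
The unique optimal strategy for Problem \ref{prob:MV} has gains $\wt g_i=(\ee^{a_i}-\Lambda_i)/\theta$, and
\[
\wt V=X_0\ee^{rT}+\frac{\wt D-1}{2\theta},\qquad\wt D=1+\sum_i(\ee^{a_i}-1).
\]
\end{theorem}

\begin{proof}
The gains are independent, so $\wt J_\theta(\sum_ig_i)=\sum_i\wt J_\theta(g_i)$. Completing the square yields
\[
\wt J_\theta(g_i)=\Eb[\Lambda_ig_i]+\frac{\ee^{a_i}-1}{2\theta}-\frac\theta2\operatorname{Var}\Big(g_i+\frac{\Lambda_i}\theta\Big).
\]
By Lemma \ref{lem:desk}, the first term is nonpositive and $\wt g_i$ is attainable. The first and last terms both vanish exactly when $g_i=\wt g_i$. The gain determines the strategy, as in Step 3 above.
\end{proof}

\subsection{Comparison Results}
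\label{sub:com}

For $N=1$ we have $D=\wt D=\ee^A$ and recover the equivalence of \cite{sz}. No other case preserves it.

\begin{corollary}
\label{cor:differ}
If $N\ge2$, the optimal MV strategy is not MMV optimal, and $\wt V<V$.
\end{corollary}

\begin{proof}
Suppose that it were MMV optimal. By uniqueness, $Z^*=(\sum_j\Lambda_j-c)_+$ for some $c$. Then $\Lambda_1=\Eb[Z^*\mid x_1]\ge\Eb[(\Lambda_2-c)_+]>0$, although $\Lambda_1$ takes arbitrarily small values. So it is not optimal, and $\wt J_\theta\le J_\theta$ gives $\wt V<V$.
\end{proof}

\subsubsection{Bounds for All Parameters}

We use three properties of $D$.

First, \emph{merging desks cannot decrease $D$}. Take a coupling density $Z$ for $(a_1+a_2,a_3,\dots,a_N)$, with first variable $(m_1x_1+m_2x_2)/\sqrt{a_1+a_2}$. It satisfies $\Eb[Z\mid x_1,x_2]=\Lambda_1\Lambda_2$, so it is also a coupling density for $(a_1,\dots,a_N)$.

Second, \emph{$D$ is nondecreasing in each $a_i$}. Replace $x_i$ by $\tau x_i+\sqrt{1-\tau^2}\,\zeta$, where $0<\tau<1$ and $\zeta$ is an independent standard normal variable. Conditioning $Z$ on the new coordinates replaces $m_i$ by $\tau m_i$ and does not increase $\|Z\|$.

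Third, \emph{Gaussian couplings have an explicit cost}. Let $\Gamma$ be a correlation matrix with $0<\Gamma<2I$. The density $Z_\Gamma$ of $\mathcal N(m,\Gamma)$ with respect to $\mathcal N(0,I)$ is a coupling density, and Gaussian integration gives
\begin{align}
\label{eq:gauss}
\Eb[Z_\Gamma^2]=\det\big(\Gamma(2I-\Gamma)\big)^{-1/2}\exp\big(m^\top(2I-\Gamma)^{-1}m\big).
\end{align}
Under the probability proportional to $Z_\Gamma^2\,\dd\Pb$, the vector $x$ is Gaussian with mean $2(2I-\Gamma)^{-1}m$ and a covariance that depends only on $\Gamma$.

The exponent in \eqref{eq:gauss} is close to $A/2$ when $m$ is an eigenvector of $\Gamma$ with a small eigenvalue. The next lemma supplies such matrices. Let $H=m^\perp$ and let $\gamma$ be the standard Gaussian measure on $H$. For $\beta\in[0,1)^N$, set
\begin{align}
\label{eq:K}
\psi_\beta(y)=\frac12\sum_i\beta_i(y_i^2-1),\qquad
K(p,\beta)=\Big(\prod_i(1-\beta_i)\ee^{\beta_i}\Big)\sum_i\frac{p_i}{1-\beta_i},
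\end{align}
and define $\kappa(p)=\sup_\beta K(p,\beta)^{1/2}$.

\begin{lemma}
\label{lem:q}
Suppose that $\max_ip_i<1/2$. There is a probability vector $q\in(0,1)^N$ with
\begin{align}
\label{eq:q}
p_i=\frac{q_i(1-q_i)}w\quad\text{for all }i,\qquad\text{where }w=1-\sum_jq_j^2 .
\end{align}
Any such $q$ has the following properties.
\begin{enumerate}
\item[(i)] $q_i/(1-q_i)\le p_i/(1-2p_i)$ for all $i$.
\item[(ii)] $\kappa(p)^2=K(p,q)=\ee\prod_i(1-q_i)/w$, and $1<\kappa(p)<\sqrt{\ee/2}$.
\item[(iii)] $\dd\nu=\kappa(p)\,\ee^{\psi_q}\dd\gamma$ is a centered Gaussian probability on $H$. Its covariance $R$ is a correlation matrix with $Rm=0$. The eigenvalues of $R$ on $H$ are $1+\lambda_1,\dots,1+\lambda_{N-1}$, where $0<\lambda_k<1$ and $\sum_k\lambda_k=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $N\ge3$. Let $p_1$ be the largest share. Given $q_1\in(0,1)$, define $q_j\in(0,1/2]$ for $j\ge2$ by $q_j(1-q_j)=(p_j/p_1)q_1(1-q_1)$. The sum $\sum_jq_j$ is continuous in $q_1$ and tends to $0$ as $q_1\to0$. At $q_1=1-\eps$ it equals $1+\eps(1-2p_1)/p_1+O(\eps^2)$, which exceeds $1$ for small $\eps$. So it equals $1$ for some $q_1$, and \eqref{eq:q} follows. Since $w\le1-q_i^2$, we have $p_i\ge q_i/(1+q_i)$, which is (i).

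Let $\Delta=\operatorname{diag}(1-\beta_i)$ and $\hat m=m/|m|$. The restriction of the quadratic form $\Delta$ to $H$ has determinant $(\det\Delta)\,\hat m^\top\Delta^{-1}\hat m$. Hence $\int\ee^{\psi_\beta}\dd\gamma=K(p,\beta)^{-1/2}$. After normalization, $\ee^{\psi_\beta}\dd\gamma$ is the law $\mathcal N(0,\Delta^{-1})$ conditioned on $H$, with covariance
\[
\Delta^{-1}-\frac{\Delta^{-1}\hat m\hat m^\top\Delta^{-1}}{\hat m^\top\Delta^{-1}\hat m}.
\]
Denote this law by $\nu$ when $\beta=q$. Then $\hat m^\top\Delta^{-1}\hat m=1/w$, and the $i$-th diagonal entry is $1/(1-q_i)-q_i/(1-q_i)=1$. Consequently $\int\psi_\beta\,\dd\nu=0$ for every $\beta$, and Jensen's inequality gives
\[
K(p,\beta)^{-1/2}=K(p,q)^{-1/2}\int\ee^{\psi_\beta-\psi_q}\dd\nu\ge K(p,q)^{-1/2}.
\]
Thus $\kappa(p)^2=K(p,q)$. For $\beta=q$ we have $\Delta<I$, so the $N-1\ge2$ eigenvalues of $R$ on $H$ exceed $1$. They sum to $\operatorname{tr}R=N$, which proves (iii). Finally, $K(p,q)=\ee/\prod_k(1+\lambda_k)$ and $2<\prod_k(1+\lambda_k)<\ee$.
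\end{proof}

\begin{theorem}
\label{thm:bounds}
Let $M=\max\{A/2,a_1,\dots,a_N\}$. Then
\[
\ee^M\le D\le\ee\,(1+M/4)\,\ee^M .
\]
The lower bound is attained when $N=1$. For two desks with $a_1=a_2\ge16$, we have $D\ge cM\ee^M$ with a universal constant $c>0$.
\end{theorem}

\begin{proof}
Jensen's inequality gives $D\ge\Eb[\Lambda_i^2]=\ee^{a_i}$. In \eqref{eq:primal}, take $F=1+s/2$. Then $F_+^2\le\ee^s$, so $1/D\le\ee^{-A/2}$ by \eqref{eq:s}.

Next we show that, for $0<\rho<1$,
\begin{align}
\label{eq:rho}
D\le(1-\rho^2)^{-1}\,\ee^{2M/(1+\rho)}.
\end{align}
If $\max_ip_i<1/2$, use $\Gamma=\rho R+(1-\rho)I$ in \eqref{eq:gauss}. The exponent is $A/(1+\rho)$, and the determinant is $(1-\rho^2)\prod_k(1-\rho^2\lambda_k^2)\ge(1-\rho^2)^2$. If $\max_ip_i\ge1/2$, merging all but the largest desk and using monotonicity gives $D\le D(M,M)$. Then use the $2\times2$ matrix $\Gamma$ with correlation $-\rho$. This proves \eqref{eq:rho}, and $\rho=M/(M+2)$ gives the upper bound.

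Finally, let $N=2$ and $m_1=m_2=b\ge4$, so that $M=b^2$. Consider the additive function
\[
F=\int_0^{b/2}\ee^{t^2/2}\big(\mathbf 1_{\{y_1>t\}}-\mathbf 1_{\{y_2\le-t-1/b\}}\big)\dd t .
\]
Its mean $\Eb^\Qb[F]=\int_0^{b/2}\ee^{t^2/2}\,\Qb(t<y_1<t+1/b)\,\dd t$ is at least a universal positive constant. The integrand defining $F$ is positive only on $\Omega_t=\{x_1>b+t,\ x_2>b-t-1/b\}$. By the Cauchy--Schwarz inequality,
\[
F_+^2\le\int_0^{b/2}\ee^{t^2}\,(y_1+y_2+1/b)\,\mathbf 1_{\Omega_t}\,\dd t .
\]
Here $y_1+y_2+1/b$ is the sum of the overshoots above the two thresholds defining $\Omega_t$, and both thresholds exceed $b/4$. For $z>0$ we have $\Pb(x_i>z)\le\ee^{-z^2/2}/z$ and $\Eb[(x_i-z)_+]\le\ee^{-z^2/2}/z^2$. So the last integrand has mean at most $Cb^{-3}\ee^{-b^2}$. Hence $\Eb[F_+^2]\le Cb^{-2}\ee^{-b^2}$, and \eqref{eq:primal} completes the proof.
\end{proof}

\subsubsection{The Case Without a Dominant Desk}

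Write $\bar D(A)=2\ee^{-2}\sqrt{2\pi A}\,\ee^{A/2}$. The next theorem covers long horizons and large numbers of desks at once.

\begin{theorem}
\label{thm:sub}
Fix $\delta\in(0,1/2)$. As $A\to\infty$, uniformly over all $N$ and $p$ with $\max_ip_i\le1/2-\delta$,
\[
D=(1+o(1))\,\kappa(p)\,\bar D(A),\qquad
\kappa(p)=\bigg(\frac{\ee\prod_i(1-q_i)}{1-\sum_iq_i^2}\bigg)^{1/2},
\]
where $q$ is as in Lemma \ref{lem:q}. In the same range, $\wt D=O(\ee^{(1/2-\delta)A})$.
\end{theorem}

\begin{proof}
The bound on $\wt D$ holds because $(\ee^a-1)/a$ is increasing. Write $\kappa=\kappa(p)$ and $\psi=\psi_q$.

\emph{Step 1: the lower bound.} Let $z=s+\psi(y)$ and $F=1+z/2$. This $F$ is additive and has $\Qb$-mean one. Put $h(z)=(1+z/2)_+^2\,\ee^{-z}$, and let $\Qb'$ be the probability proportional to $\ee^{\psi(y)}\dd\Qb$. Under $\Qb'$, the $y_i$ are independent centered normal variables with variances $1/(1-q_i)$. Since $\Eb^\Qb[\ee^{\psi(y)}]=1/(\kappa\sqrt w)$, equation \eqref{eq:s} gives
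\begin{align}
\label{eq:tilt}
\Eb[F_+^2]=\frac{\ee^{-A/2}}{\kappa\sqrt w}\,\Eb^{\Qb'}[h(z)].
\end{align}

For $\zeta\sim\mathcal N(0,v)$, the characteristic function of $m_i\zeta+q_i\zeta^2/2$ is
\[
(1-\mathrm itq_iv)^{-1/2}\exp\Big(-\frac{t^2a_iv}{2(1-\mathrm itq_iv)}\Big).
\]
Put $\tau^2=\sum_ia_i/(1-q_i)=A/w\ge A$. By Lemma \ref{lem:q}(i), $q_i/(1-q_i)\le1/\delta$. The Fourier transform of $h$ has modulus $\frac12\ee^2(1+t^2)^{-3/2}$. Fourier inversion therefore yields
\[
\Eb^{\Qb'}[h(z)]\le\frac{\ee^2}{4\pi}\int_\Rb(1+t^2)^{-3/2}\exp\Big(-\frac{t^2\tau^2}{2(1+t^2/\delta^2)}\Big)\dd t\le(1+o(1))\,\frac{\ee^2}{2\sqrt{2\pi}\,\tau}.
\]
For the last inequality, split the integral at $|t|=\tau^{-1/2}$; the error depends only on $\tau$ and $\delta$. Together with \eqref{eq:tilt} and \eqref{eq:primal}, this gives $D\ge(1-o(1))\kappa\bar D(A)$ uniformly.

\emph{Step 2: the upper bound for a fixed number of desks.} Fix $N$. Take sequences $A_n\to\infty$ and $p^n\to p$, where $0<p_i<1/2$ for all $i$. By Lemma \ref{lem:q}(i) and \eqref{eq:q}, the corresponding vectors $q^n$ stay in a compact subset of $(0,1)^N$. We may assume that they converge to a solution $q$ for $p$. Then $R_n\to R$ and $\kappa(p^n)\to\kappa$.

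Choose convergent linear isometries $O_n:\Rb^{N-1}\to H_n$, and use the coordinates $v=O_n^\top y$ and $s=m^\top y$. We regard $\gamma$, $\nu$ and $\psi$ as defined on $\Rb^{N-1}$ through the limiting isometry, and write $\gamma(v)$ and $\nu(v)$ for the Lebesgue densities. Let $F_n$ attain \eqref{eq:primal}. By \eqref{eq:s},
\[
I_n:=\frac{\sqrt{2\pi A_n}\,\ee^{A_n/2}}{D_n}=\iint(F_n)_+^2\,\omega_n\,\dd v\,\dd s,\qquad\omega_n=\gamma(v)\,\ee^{-s-s^2/(2A_n)} .
\]
We must show that $\liminf I_n\ge\ee^2/(2\kappa)$. We may assume that $I_n$ has a finite limit, and we pass to further subsequences freely. Put $\omega=\gamma(v)\ee^{-s}$.

\emph{(a) The budget constraint passes to the limit.} Let $k_n(v,s)$ be the density of $(v,s)$ when $y$ is centered Gaussian with covariance $(1-1/A_n)R_n+I/A_n$. Each $y_i$ is then standard normal, so $\iint F_nk_n=1$. Under this law, $s$ is standard normal and independent of $v$. Hence $k_n\to k=\nu(v)\varphi(s)$ locally uniformly, where $\varphi$ is the standard normal density.

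The eigenvalues of $R$ are less than $2$. For large $n$, the functions $k_n^2/\omega_n$ are therefore bounded by a single integrable function. It follows that $k_n/\sqrt{\omega_n}\to k/\sqrt\omega$ in $L^2(\Rb^N)$. Let $U\sqrt\omega$ be a weak limit of $(F_n)_+\sqrt{\omega_n}$ in that space. Then
\[
U\ge0,\qquad\iint U^2\omega\le\lim I_n,\qquad\iint(F_n)_+k_n\to\iint Uk .
\]
Thus $\iint(F_n)_-k_n\to\iint Uk-1$. In particular, $(F_n)_-$ is locally bounded in $L^1$. It has a vague limit $U'$, a nonnegative Radon measure with $\int k\,\dd U'\le\iint Uk-1$. So $F_n$ converges, in the sense of distributions, to the signed Radon measure $F=U-U'$, and
\begin{align}
\label{eq:limit}
F\le U,\qquad\int k\,\dd|F|<\infty,\qquad\int k\,\dd F\ge1 .
\end{align}

\emph{(b) The limit is affine in $s$, with constant slope.} Let $\mathbf e_i$ be the $i$-th coordinate vector. In the new coordinates,
\[
\Dc_i:=\frac1{\sqrt{p_i^n}}\frac\partial{\partial y_i}=\sqrt{A_n}\,\partial_s+b_i^n\cdot\nabla_v,\qquad b_i^n=\frac{O_n^\top\mathbf e_i}{\sqrt{p_i^n}}\to b_i .
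\]
The differences $b_i-b_j$ span $\Rb^{N-1}$, because the vectors $\mathbf e_i/\sqrt{p_i}-\mathbf e_j/\sqrt{p_j}$ span $H$. Additivity gives $\Dc_i\Dc_jF_n=0$ for $i\ne j$. Dividing by $A_n$ and taking the limit, we get $\partial_s^2F=0$. Since $N\ge3$, for any $i\ne j$ there is a third index $l$, and $\Dc_l(\Dc_i-\Dc_j)F_n=0$. Dividing by $\sqrt{A_n}$ and taking the limit, we get $(b_i-b_j)\cdot\nabla_v\partial_sF=0$. Hence $\partial_sF$ is a constant $t$, and
\[
F=ts\,\dd v\,\dd s+G(\dd v)\,\dd s
\]
for a signed Radon measure $G$. By \eqref{eq:limit}, the singular part of $G$ is nonpositive. The density $G_0$ of its absolutely continuous part is thus $\nu$-integrable and satisfies
\[
\int G_0\,\dd\nu\ge1\qquad\text{and}\qquad U\ge(ts+G_0(v))_+\quad\text{a.e.}
\]

\emph{(c) Evaluation.} The integral $\iint(ts+G_0)_+^2\,\ee^{-s}\,\dd s\,\dd\gamma$ is finite, and $G_0>0$ on a set of positive measure. This forces $t>0$. Integrating in $s$, and then using Jensen's inequality and $\int\psi\,\dd\nu=0$, we obtain
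\[
\lim I_n\ge2t^2\int\ee^{G_0/t}\dd\gamma=\frac{2t^2}\kappa\int\ee^{G_0/t-\psi}\dd\nu\ge\frac{2t^2\ee^{1/t}}\kappa\ge\frac{\ee^2}{2\kappa}.
\]
The last inequality holds because $t^2\ee^{1/t}$ is smallest at $t=1/2$.

By compactness, for each $\eps>0$ we conclude that $D\le(1+o(1))\kappa(p)\bar D(A)$ uniformly over all $N$ and $p$ with $\eps\le p_i\le(1-\delta)/2$ for every $i$.

\emph{Step 3: the upper bound for any number of desks.} Fix $\eps<\delta/6$, and call desk $i$ small if $p_i<\eps$. Pool the small desks into groups whose shares lie in $[\eps,2\eps)$. A remainder of share less than $\eps$ may be left; attach it to any group or large desk. The merged shares $p'_J$ lie in $[\eps,(1-\delta)/2]$. Each merged desk $J$ contains at most one large desk, and its small desks have total share below $3\eps$. By merging and Step 2,
\[
D\le(1+o(1))\,\kappa(p')\,\bar D(A).
\]

It remains to compare $\kappa(p')$ with $\kappa(p)$. Let $q'$ solve \eqref{eq:q} for $p'$. Set $\beta_i=q'_J$ for a large desk $i\in J$, and $\beta_i=0$ for small desks. Since $(1-b)\ee^b\le1$, the product in $K(p,\beta)$ is at least the product in $K(p',q')$. By Lemma \ref{lem:q}(i), the two sums differ by
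\[
\sum_J\frac{q'_J}{1-q'_J}\sum_{\text{small }i\in J}p_i\le\sum_J\frac{p'_J}\delta\,3\eps=\frac{3\eps}\delta .
\]
Both sums are at least $1$. Hence $\kappa(p)^2\ge K(p,\beta)\ge(1-3\eps/\delta)\,\kappa(p')^2$. Let $A\to\infty$ and then $\eps\to0$.
\end{proof}

The constant $\kappa(p)$ measures the value of the desks' information. Let $D_0$ be the MMV index when only deterministic admissible strategies are allowed.

\begin{corollary}
\label{cor:blind}
As $A\to\infty$, $D_0\sim\bar D(A)$. Under the assumptions of Theorem \ref{thm:sub}, therefore,
\[
D/D_0=\kappa(p)+o(1)\le\sqrt{\ee/2}+o(1).
\]
If in addition $\max_ip_i\to0$, then $D/D_0\to1$.
\end{corollary}

\begin{proof}
The total gain of a deterministic strategy is Gaussian. By \eqref{eq:orth} and the Cauchy--Schwarz inequality, its mean is at most $\sqrt A$ times its standard deviation. Equality holds for the gains $-ts=t\sum_iY_i(T)$, $t\ge0$, which come from deterministic strategies. By \eqref{eq:index} and \eqref{eq:s},
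\[
\frac{\sqrt{2\pi A}\,\ee^{A/2}}{D_0}=\inf_{t\ge0}\int_\Rb(1+ts)_+^2\,\ee^{-s-s^2/(2A)}\dd s .
\]
The integrals are convex in $t$ and converge to $2t^2\ee^{1/t}$ for $t>0$. This limit has a strict minimum $\ee^2/2$ at $t=1/2$, so the infima converge to $\ee^2/2$. The last claim follows from $\kappa(p)^2\le1/w\le1/(1-\max_iq_i)$ and Lemma \ref{lem:q}(i).
\end{proof}

\begin{example}
Take $N\ge3$ identical desks with $a_i=a$. Then $q_i=1/N$ and $\kappa^2=\ee(1-1/N)^{N-1}$, so $\kappa\approx1.10$ for three desks. For fixed $a$ and $N\to\infty$,
\[
\wt D=1+N(\ee^a-1),\qquad D\sim2\ee^{-2}\sqrt{2\pi Na}\;\ee^{Na/2}.
\]
The MV value grows linearly in the number of desks, and the MMV value grows exponentially. If total wealth is shared, both indices equal $\ee^{Na}$.
\end{example}

\subsubsection{The Case With a Dominant Desk}

Above the threshold, the equality of the two values returns in the limit.

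\begin{theorem}
\label{thm:super}
Fix $\delta\in(0,1/2)$. As $A\to\infty$, uniformly over all $N$ and $p$ with $p_1\ge1/2+\delta$, both $D$ and $\wt D$ equal $(1+o(1))\,\ee^{a_1}$.
\end{theorem}

\begin{proof}
Since $\ee^{a_1}\le\wt D\le D$, it suffices to bound $D$ from above. By merging and monotonicity, we may assume that $N=2$ and $m=(m_1,\rho m_1)$, where $\rho=\sqrt{(1-2\delta)/(1+2\delta)}$. Let $\Gamma$ have correlation $-\rho$. Then $(2I-\Gamma)^{-1}m=(m_1,0)$, so $\Eb[Z_\Gamma^2]=\ee^{a_1}/(1-\rho^2)$.

We remove the factor $1/(1-\rho^2)$ by modifying $Z_\Gamma$ on two rectangles. Fix $b\ge1$ and set
\[
\Rc=[2m_1-b,\,2m_1+b]\times[-b,b],\qquad\Rc'=[(1+\rho^2)m_1,\,(1+\rho^2)m_1+1]\times[-b,b].
\]
They are disjoint for large $m_1$. By the statement after \eqref{eq:gauss}, $\Eb[Z_\Gamma^2\mathbf 1_{\{x\notin\Rc\}}]=\eps_b\,\ee^{a_1}$, where $\eps_b$ does not depend on $m_1$ and tends to $0$ as $b\to\infty$.

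On $\Rc$, replace $Z_\Gamma$ by its conditional $\Pb$-average over $x_2\in[-b,b]$. The new value is at most $\Lambda_1/\Pb(|x_2|\le b)$, and the first marginal is unchanged. The second marginal changes by a signed measure $\eta(x_2)\dd x_2$ on $[-b,b]$ of total mass zero. On $\Rc$, the old and new Lebesgue densities are at most $C\ee^{-(x_1-m_1)^2/2}$. Hence $|\eta|\le\exp(-a_1/2+O(m_1))$, with a constant depending on $b$ and $\delta$.

Under $\mathcal N(m,\Gamma)$, the conditional law of $x_1$ given $x_2$ is normal, with mean $(1+\rho^2)m_1-\rho x_2$ and variance $1-\rho^2$. So the Lebesgue density of $\mathcal N(m,\Gamma)$ on $\Rc'$ is at least $\exp(-\rho^2a_1/2-O(m_1))$. This exceeds $|\eta|$ for large $m_1$. Subtract $\eta(x_2)$ from the density on $\Rc'$. This restores the second marginal and preserves the first. The result is a coupling density $Z$ with $Z\le2Z_\Gamma$ outside $\Rc$, and so
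\[
D\le\Big(\frac1{\Pb(|x_2|\le b)}+4\eps_b\Big)\ee^{a_1}
\]
for large $m_1$. Let $b\to\infty$.
\end{proof}

\subsubsection{Further Discussions}

So far the groups of assets have been independent. We now allow any correlation. Let one Brownian motion $W$ drive all $n$ assets, with constant excess return vector $B$, constant volatility matrix $\sigma$, and $\Sigma=\sigma\sigma^\top$ positive definite. Let $\xi=\sigma^\top\Sigma^{-1}B$, and let $\xic$ be its projection onto $\sigma^\top\Pi$, where $\Pi=\Pi_1\times\dots\times\Pi_N$. Denote by $E_i$ the span of the rows of $\sigma$ that belong to desk $i$, by $P_i$ the orthogonal projection onto $E_i$, and put $E=\sum_iE_i$. Desk $i$ observes its own prices, or equivalently $P_iW$. Let $D_T$ be the MMV index \eqref{eq:index} for the horizon $T$, and define
\[
\ell=\max_i\,\sup_{v\in E_i}\Big(\min\big\{\tfrac12|z+\xic|^2:\ z\in E,\ P_iz=v,\ |P_jz|\le|v|\text{ for all }j\big\}-|v|^2\Big).
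\]

\begin{theorem}
\label{thm:corr}
For a fixed market with correlated desks,
\[
\frac{|\xic|^2}2\le\liminf_{T\to\infty}\frac{\log D_T}T\le\limsup_{T\to\infty}\frac{\log D_T}T\le\ell\le\frac{|\xic|^2+\max_i|P_i\xic|^2}2 .
\]
If $\Pi=\Rb^n$, then $T^{-1}\log D_T\to\ell$.
\end{theorem}

\begin{proof}
Let $x$ be the projection of $-W(T)/\sqrt T$ onto $E$. Put $m=\sqrt T\xic$, $y=x-m$ and $\dd\Qb=\ee^{m^\top x-|m|^2/2}\dd\Pb$. The gain $g=-m^\top y/2$ comes from a deterministic strategy and satisfies $(1-g)_+^2\le\ee^{m^\top y}$. This gives the first inequality. The choice $z=v$ gives the last one, and $v=0$ gives $\ell\ge|\xic|^2/2$.

\emph{Step 1: the upper bound.} Suppose that $Z=Z(y)\in L^2$ is a probability density under which each $P_iy$ has the standard Gaussian law $\gamma_i$ on $E_i$. Since $(I-P_i)W$ is independent of $P_iW$, we have $\Eb[Zg_i]=\Eb^\Qb[g_i]$. This is nonpositive, as in Lemma \ref{lem:desk}. Hence $1\le\|Z\|\,\|(1-\sum_ig_i)_+\|$, and $D_T\le\|Z\|^2$.

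We construct such a $Z$ by matching each outcome of one desk with less extreme outcomes of the others. The map $y\mapsto(P_1y,\dots,P_Ny)$ is an isomorphism from $E$ onto $\prod_iE_i$, so we may specify $y$ through its projections. Fix a small $\delta>0$. Constants below do not depend on $\delta$ or $T$. Let $z_i(v)$ be the unique minimizer in the definition of $\ell$, and let $\gamma_i^\circ$ be the restriction of $\gamma_i$ to $\{|v|>\delta\sqrt T\}$. For $v$ in this set, define a law $K_i(v,\cdot)$ on $E$ as follows. Set $P_iy=v$, and let the $P_jy$, $j\ne i$, be independent and uniform on the unit balls centered at $(1-\delta)\sqrt T\,P_jz_i(v/\sqrt T)$.

Under this law, $|P_jy|\le(1-\delta)|v|+1$. So for $j\ne i$, the $j$-th marginal of the mixture $\gamma_i^\circ K_i$ has Lebesgue density at $u\in E_j$ at most
\[
C\,\gamma_i\Big(|v|\ge\max\Big\{\delta\sqrt T,\ \frac{|u|-1}{1-\delta}\Big\}\Big).
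\]
By Gaussian tail bounds, this marginal is at most $\eps_T\gamma_j$, where $\eps_T\to0$ as $T\to\infty$. When $N\eps_T<1$, the contraction principle gives $[0,1]$-valued functions $\alpha_j$ with
\[
\alpha_j=1-\sum_{i\ne j}\frac{\dd\big((\alpha_i\gamma_i^\circ)K_i\big)_j}{\dd\gamma_j}\qquad\text{on }\{|u|>\delta\sqrt T\},
\]
where $(\cdot)_j$ denotes the $j$-th marginal. The $j$-th marginal of $\sum_i(\alpha_i\gamma_i^\circ)K_i$ then equals $\gamma_j$ outside the ball of radius $\delta\sqrt T$, and is at most $\gamma_j$ inside it. The $N$ missing parts have a common mass $c_T\to1$. Adding their product, divided by $c_T^{N-1}$, gives a law with the required marginals.

Write its density as $Z=Z_0+\sum_iZ_i$, where $Z_0$ comes from the product. The $\Pb$-density of $y$ is proportional to $\ee^{-|y+m|^2/2}$. The product has bounded Lebesgue density and is supported in $\{|y|\le C\delta\sqrt T\}$. Hence $\|Z_0\|^2\le C\ee^{T(|\xic|+C\delta)^2/2}$.

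The $i$-th mixture has Lebesgue density at most $C\ee^{-|v|^2/2}$, where $v=P_iy$. For large $T$, its points satisfy $|y-\sqrt Tz_i(v/\sqrt T)|\le C\delta|v|$. After rescaling $v$ by $\sqrt T$, we get
\[
\|Z_i\|^2\le CT^{n/2}\int_{E_i}\exp\Big(T\Big[\tfrac12\big(|z_i(v)+\xic|+C\delta|v|\big)^2-|v|^2\Big]\Big)\dd v .
\]
We have $|z_i(v)+\xic|\le|v|+|\xic|$. For small $\delta$, the square bracket is therefore at most $-|v|^2/4$ outside a fixed ball, and at most $\ell+C\delta$ inside it. Thus $\limsup T^{-1}\log D_T\le\ell+C\delta$. Let $\delta\to0$.

\emph{Step 2: the lower bound without constraints.} Now $\xic=\xi$, and desk $i$ can replicate any bounded function of $P_iy$ less its $\Qb$-mean. Fix $i$, $v\in E_i$ and $\delta>0$, and set
\[
F=\mathbf 1_{\{|P_iy-\sqrt Tv|\le\delta\sqrt T\}}-\sum_{j\ne i}\mathbf 1_{\{|P_jy|>(|v|+\delta)\sqrt T\}} .
\]
The first event has $\Qb$-probability at least $\ee^{-T|v|^2/2-o(T)}$, and the others have exponentially smaller probability. So $\Eb^\Qb[F]\ge\ee^{-T|v|^2/2-o(T)}$. Moreover, $F_+$ is the indicator of the event that $y/\sqrt T$ lies in the compact convex set
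\[
S_\delta=\{z\in E:\ |P_iz-v|\le\delta,\ |P_jz|\le|v|+\delta\text{ for }j\ne i\}.
\]
Enclosing $S_\delta$ in a half-space gives $\Eb[F_+^2]\le\exp(-\frac T2\min_{S_\delta}|z+\xi|^2)$. By \eqref{eq:index}, $D_T\ge(\Eb^\Qb[F])^2/\Eb[F_+^2]$. Let $T\to\infty$, then $\delta\to0$, and take the supremum over $i$ and $v$.
\end{proof}

\begin{example}
Correlation can raise the growth rate above the one suggested by Theorem \ref{thm:bounds}. Take two unconstrained desks with one asset each. Let the rows of $\sigma$ be unit vectors $u_1,u_2$ with $u_1^\top u_2=0.9$, and let $\xi=u_1-0.9u_2$. Then $|\xi|^2=0.19$, $|P_1\xi|^2=0.0361$ and $P_2\xi=0$, so neither desk sees half of $|\xi|^2$. For $v=tu_1$ with $t>0$, every feasible $z$ satisfies $\xi^\top z\ge0.1t$. Hence $\ell\ge|\xi|^2/2+0.1t-t^2$, which exceeds $|\xi|^2/2$ for small $t$.
\end{example}

\section{Conclusions}
\label{sec:con}

In the cone-constrained diffusion model, the equivalence of MMV and MV preferences relies on the traders knowing total wealth. With two or more independent, profitable desks that do not share information, the optimal strategies differ. For large $A$, the size of the difference depends on whether one desk holds more than half of the total squared price of risk. Away from this threshold we have obtained exact asymptotics on both sides, and near it the MMV index is determined up to a factor $\ee(1+M/4)$. We have not found the exact constant at the threshold, nor the exact growth rate when correlation and cone constraints are present together.

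\end{document}
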